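\documentclass{elsarticle}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\hypersetup{hidelinks}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Rea}{Re}

\title{Rayleigh-Residual Descent: A Short Proof of Shen's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{frontmatter}
\begin{abstract}
Shen proved that, at every critical point with positive residual, the
squared Rayleigh residual $\rho_A$ of a complex square matrix has Hessian
at most $-2\rho_A$ in some unit direction. We derive this theorem from a
one-line identity: when the vector and the shift are moved together along
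the inverse-iteration direction, the residual vector has no first-order
change. No formula for the gradient or the Hessian is needed. The same
identity bounds the residual for steps of any length in the descending
direction. A Jordan block shows that the constant $2$ is optimal in every
dimension $n\geq3$.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:introduction}

For a matrix $A\in M_n(\mathbb C)$ and a unit vector $u\in\mathbb C^n$,
the squared Rayleigh residual
\[
    \rho_A(u)=\|Au-(u^*Au)u\|^2
\]
measures how far $u$ is from being an eigenvector. Shen
\cite[Theorem~2.2]{Shen} showed that every critical point of $\rho_A$ on
$\mathbb{CP}^{n-1}$ with $\rho_A>0$ has a unit tangent direction in which
the Hessian is at most $-2\rho_A$. Hence eigenlines are the only local
minima. We reprove this statement, for all complex matrices and with the
same constant, as Theorem~\ref{thm:descent}.

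The only earlier proof known to us is the one in \cite{Shen}. With
$B=A-(u^*Au)I$, it computes the first variation to show that $u$ is a
singular vector of $B$. It then splits $\mathbb C^n$ into three orthogonal
summands and counts dimensions to find $h\perp u$ with $Bh=\alpha u$.
Finally, it inserts $h$ into a formula for the Hessian and adjusts the
phase of $h$. We keep Shen's direction and the idea of rotating it. The
singular-vector equation, the splitting and the Hessian formula are all
replaced by the identity
\begin{equation}\label{eq:identity}
    (B-t\alpha I)(u+th)=Bu-t^2\alpha h,
\end{equation}
which holds whenever $Bh=\alpha u$. It gives an upper bound for $\rho_A$
that is attained at $u$. To first order, this bound forces $h\perp u$, so
orthogonality does not have to be arranged. To second order, it is the
Hessian estimate.

Two older lines of work are relevant. The first is inverse iteration. The
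equation $Bh=\alpha u$ defines a step of Rayleigh quotient iteration, and
the minimal-residual property used below is standard in that subject; see
Parlett \cite{Parlett}. The cancellation in \eqref{eq:identity} is of the
kind that links inverse iteration to Newton's method; see Peters and
Wilkinson \cite{PW}. What we add is its use as a comparison at a critical
point of $\rho_A$.

The second concerns the joint residual $\|(A-zI)u\|$, whose relation to
$\rho_A$ is pointed out in \cite{Shen}. Van Schaftingen \cite{VS} proved
that its global minimizers are eigenpairs. Burke, Lewis, and Overton
\cite{BLO} excluded positive local minima of
$z\mapsto\sigma_{\min}(A-zI)$, and Cornean, Garde, Jensen, and Kn\"orr
\cite{CGJK} gave directional growth estimates for the resolvent norm.
These results involve the least singular value of $A-zI$, which need not
equal $\sqrt{\rho_A(u)}$ at a critical point. We use none of them.

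Section~\ref{sec:residual} contains the complete proof. In
Section~\ref{sec:examples} we test the constant on a Jordan block and show
on a plane rotation why the choice of phase is needed.

\section{Residual functional}\label{sec:residual}

We begin with the notation, which follows \cite{Shen}.

\begin{definition}
For $A\in M_n(\mathbb C)$ and $\|u\|=1$, put
\[
    z_A(u)=u^*Au,\qquad R_A(u)=Au-z_A(u)u,\qquad
    \rho_A(u)=\|R_A(u)\|^2.
\]
For $x\neq0$, write $\rho_A([x])=\rho_A(x/\|x\|)$. This is a smooth
function on $\mathbb{CP}^{n-1}$. If $[u]$ is a critical point and
$h\perp u$, then
\[
    \Hess\rho_A(u)[h,h]
    =\frac{d^2}{dt^2}\bigg|_{t=0}\rho_A([u+th]),\qquad t\in\mathbb R.
\]
\end{definition}

Since the point is critical, any other smooth curve with the same initial
velocity gives the same second derivative. The one property of $\rho_A$
that we need is that the Rayleigh quotient is the best shift.

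\begin{prop}\label{prop:best-shift}
For all $x\neq0$ and $w\in\mathbb C$,
\[
    \|x\|^2\rho_A([x])\leq\|(A-wI)x\|^2.
\]
\end{prop}

\begin{proof}
By homogeneity, let $\|x\|=1$. Then $R_A(x)\perp x$, so the right-hand
side equals $\rho_A(x)+|z_A(x)-w|^2$.
\end{proof}

The following theorem is Shen's, apart from the finite-step bound
\eqref{eq:finite-step}, which comes out of our proof.

\begin{thm}\label{thm:descent}
Let $A\in M_n(\mathbb C)$, and let $u$ be a unit vector whose line $[u]$
is critical for $\rho_A$ on $\mathbb{CP}^{n-1}$.
\begin{enumerate}
    \item If $\rho_A(u)=0$, then $u$ is an eigenvector of $A$.
    \item If $\rho_A(u)>0$, then some unit vector $h$ with $u^*h=0$
    satisfies
    \[
        \Hess\rho_A(u)[h,h]\leq-2\rho_A(u).
    \]
    Moreover, for the same $h$ and every real $t$,
    \begin{equation}\label{eq:finite-step}
        \rho_A([u+th])\leq
        \frac{\rho_A(u)+t^4\|(A-z_A(u)I)h\|^2}{1+t^2}.
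    \end{equation}
\end{enumerate}
In particular, $\rho_A$ has a local minimum at each eigenline and nowhere
else.
\end{thm}

For the rest of this section, write $B=A-z_A(u)I$, $R=Bu$, and
$\rho=\|R\|^2=\rho_A(u)$. The next lemma does not use criticality.

\begin{lem}\label{lem:comparison}
Suppose that $Bh=\alpha u$, where $\|h\|=1$ and $\alpha\in\mathbb C$.
Then, for every $t\in\mathbb C$ with $u+th\neq0$,
\begin{equation}\label{eq:comparison}
    \|u+th\|^2\rho_A([u+th])
    \leq\rho-2\Rea(t^2\alpha R^*h)+|\alpha|^2|t|^4.
\end{equation}
\end{lem}

\begin{proof}
Apply Proposition~\ref{prop:best-shift} with $x=u+th$ and
$w=z_A(u)+t\alpha$. We have
\[
    (A-wI)x=Bu+tBh-t\alpha u-t^2\alpha h=R-t^2\alpha h,
\]
and the squared norm of this vector is the right-hand side of
\eqref{eq:comparison}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:descent}]
If $\rho=0$, then $Au=z_A(u)u$. Assume $\rho>0$.

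Choose a unit vector $h$ and a scalar $\alpha$ with $Bh=\alpha u$: take
$h\in\ker B$ if $B$ is singular, and normalize $B^{-1}u$ otherwise.
Passing from $(h,\alpha)$ to $(ih,i\alpha)$ reverses the sign of
$\alpha R^*h$, so we may assume $\Rea(\alpha R^*h)\geq0$.

Since $[u]$ is critical, $\rho_A([u+th])=\rho+O(|t|^2)$ for small complex
$t$. Thus \eqref{eq:comparison} reads
\[
    \rho+2\rho\Rea(t\,u^*h)\leq\rho+O(|t|^2).
\]
As $\rho>0$ and the argument of $t$ is arbitrary, $u^*h=0$.

For real $t$ we now have $\|u+th\|^2=1+t^2$, and \eqref{eq:comparison}
gives
\[
    \rho_A([u+th])\leq\frac{\rho+|\alpha|^2t^4}{1+t^2}
    =\rho-\rho t^2+O(t^4).
\]
This is \eqref{eq:finite-step}, because $|\alpha|=\|Bh\|$. Equality holds
at $t=0$, so $\Hess\rho_A(u)[h,h]\leq-2\rho$.

Finally, a local minimum is a critical point with nonnegative Hessian, so
it has zero residual. Conversely, eigenlines are zeros of the nonnegative
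function $\rho_A$.
\end{proof}

\section{Examples of residual descent}\label{sec:examples}

\begin{ex}
The constant $2$ cannot be increased for any $n\geq3$. Let $J$ be the
Jordan block given by $Je_1=0$ and $Je_k=e_{k-1}$ for $2\leq k\leq n$.
For a unit vector $x$,
\[
    \rho_J(x)=\|Jx\|^2-|x^*Jx|^2=1-|x_1|^2-|x^*Jx|^2.
\]
Take a unit vector $h\perp e_n$, a real $t$, and
$x=(e_n+th)/\sqrt{1+t^2}$. Since $e_n^*J=0$, we have
$x^*Jx=t\,\overline{h_{n-1}}+O(t^2)$, and therefore
\[
    \rho_J([e_n+th])=1-\bigl(|h_1|^2+|h_{n-1}|^2\bigr)t^2+O(t^3).
\]
Hence $[e_n]$ is critical and $\rho_J(e_n)=1$. The indices $1$ and $n-1$
are distinct, so $\Hess\rho_J(e_n)[h,h]\geq-2$ for every such $h$. For
$h=e_1\in\ker J$ one finds $\rho_J([e_n+te_1])=1/(1+t^2)$, so
\eqref{eq:finite-step} is an equality for all real $t$.
\end{ex}

\begin{ex}
The passage from $h$ to $ih$ cannot be omitted. Let
\[
    A=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad u=e_1.
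\]
On unit vectors $\rho_A(x)=1-|x^*Ax|^2$, which takes its maximal value $1$
at every real $x$. Thus $[u]$ is critical and no real direction descends.
Here $B=A$ and $R=e_2$. The pair $(h,\alpha)=(e_2,-1)$ solves
$Bh=\alpha u$, but $\alpha R^*h=-1$ has the wrong sign. The rotated
direction $ie_2$ gives
\[
    \rho_A([e_1+ite_2])=\left(\frac{1-t^2}{1+t^2}\right)^2,
    \qquad t\in\mathbb R,
\]
and reaches an eigenline at $t=1$.
\end{ex}

\end{document}
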